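\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Domain-Adjusted Normality or:\\ $d+2$ Whitened Points Already Characterize the Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data arrive in many small groups, each distorted by its own unknown affine map. How large must the groups be before we can tell whether the underlying distribution is Gaussian? The question goes back to Kolmogorov. The classical answer on the line is that six points are enough, and in $\R^d$ the classical method needs several times $d$ points. We determine the exact threshold in every dimension. As in Domain-Adjusted Regression, we whiten each group with its own moments and pool the results. With at most $d+1$ points per group, this erases the distribution completely. We prove that with $d+2$ points, the law of the whitened group characterizes the Gaussian. No density, moment or symmetry is assumed, and the underlying distribution may itself vary at random between groups. As consequences, we obtain a normality test that is consistent against every alternative at the smallest possible group size, and we show that in any dimension the shape of a random triangle can certify that its vertices are Gaussian.
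\end{abstract}

\section{Introduction}

Measurements collected at different sites, or with different instruments, rarely share a coordinate system. \citet{rosenfeld2022} propose a direct remedy, Domain-Adjusted Regression (DARE). They regard each domain as a separate linear distortion of a common latent space, whiten every domain with its own covariance, and learn from the pooled result. Their guarantees use either population moments or $\Omega(d^2)$ samples per domain, so the whitening matrix is accurate. Several of them also take the latent variables to be Gaussian.

We apply the same adjustment to a different question, in the opposite regime. There are many domains, each with only a handful of points, and we want to know \emph{whether} the latent distribution is Gaussian. The sample covariance is now a very poor estimate. Nevertheless, whitening with it cancels the domain's distortion exactly, up to a rotation. The difficulty is that it cancels much of the signal as well.

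On the line this is Kolmogorov's problem of recognizing the normal type from studentized small samples \citep{petrov1956,zinger1956}. The classical theorem says that groups of $n\geq 6$ points suffice \citep{zinger1964,kagan1973}. The standard argument splits the group into three independent blocks, each large enough to carry a scale. In $\R^d$ each block must carry a whole frame, so that route requires a multiple of $d$ points. On the other side, the only evident obstruction is that any two simplices are affine images of each other, which rules out $n\leq d+1$.

We show that there is no other obstruction. \textbf{In every dimension $d\geq1$, a whitened batch of $d+2$ points has the law it would have under Gaussian sampling only if the sampling is Gaussian.} The theorem needs no regularity. It also allows each domain to have its own latent distribution, as the DARE model does: \textbf{non-Gaussian domains can never cancel each other out in the pooled data.}

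A batch of this size has no room for independent blocks, so the proof takes a different route. We examine configurations in which two points nearly coincide. Near such a configuration, the density of the whitened batch is an average of autocorrelations, and so it is the Fourier transform of a positive measure. Knowing that measure constrains the smoothness and the decay of the unknown distribution simultaneously. The constraint turns out to sit exactly at the limit permitted by an uncertainty principle, where only the Gaussian survives.

\section{Small Batches Retain Very Little After Whitening}
\label{sec:little}

Three real numbers, once centered and rescaled, are reduced to one angle. Under Gaussian sampling the angle is uniform. \textbf{Why should no other distribution produce a uniform angle?} Two examples suggest that some other distribution might.

\begin{example}[The smallest batch fails for a pure change of scale]
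Suppose the center is known to be zero and each domain only multiplies its data by a nonzero scalar. The smallest informative batch has two points, and the invariant is their ratio. If $Z$ is standard normal, then two independent copies of $1/Z$ have the same ratio law as two independent copies of $Z$. \citet{laha1958} gives another example of this kind.
\end{example}

\begin{example}[Kurtosis is invisible to first order]
\label{ex:kurtosis}
Multiply the standard normal density by $1+\delta h$, where $h(x)=x^4-6x^2+3$ and $0\le\delta\le 1/6$. For $n=3$, the first-order change in the density of the angle is the Gaussian conditional expectation of $\sum_i h(x_i)$ given that angle. Put $v_i=x_i-\bar x$. Averaging over $\bar x$ leaves a linear combination of $1$, $\sum v_i^2$ and $\sum v_i^4$. Since $\sum v_i=0$, we have $\sum v_i^4=\frac12(\sum v_i^2)^2$. The result therefore depends only on $\|v\|$, which is independent of the angle, and the first-order change is zero.
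\end{example}

Thus linearizing at the Gaussian does not even give local uniqueness. The argument below is global.

\section{The Domain-Adjusted Statistic}
\label{sec:statistic}

Given a batch $x_1,\dots,x_n\in\R^d$ from one domain, let $\bar x$ be its mean and let $S=\sum_i(x_i-\bar x)(x_i-\bar x)^T$. The whitened points are $S^{-1/2}(x_i-\bar x)$, where we use the pseudoinverse if $S$ is singular. An affine distortion of the batch rotates or reflects these points, so we keep their Gram matrix
\[
H_{ij}=(x_i-\bar x)^TS^{-1}(x_j-\bar x).
\]
This is the orthogonal projection of $\R^n$ onto the column space of the centered data matrix. Its kernel inside $\one^\perp$ is the space of affine dependencies,
\[
\Big\{\lambda\in\R^n:\ \sum_i\lambda_i=0,\ \sum_i\lambda_ix_i=0\Big\}.
\]
Two batches have the same dependencies exactly when an invertible affine map carries one to the other. Hence $H$ is affine invariant, and \textbf{every affine invariant statistic of the batch is a function of $H$.} In particular, $H$ determines the corresponding matrix of each sub-batch.

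\paragraph{The Gaussian reference law.}
For a sample from $\mathcal N(0,I_d)$, the $d$ columns of the centered data matrix are independent standard Gaussian vectors in $\one^\perp$. So $H$ projects onto a uniformly random subspace of $\one^\perp$ of dimension $\min(d,n-1)$. We call this law $\calU_{n,d}$. By invariance it is the law of $H$ under every nonsingular Gaussian. For $n=d+2$, it says that the dependencies form a uniformly random line in $\one^\perp$.

\section{A Model of Many Small Domains}

Let $\Pi$ be a Borel probability measure on the space of probability distributions on $\R^d$. Independently for each domain $e$, we draw
\begin{equation}
\label{eq:model}
\mu_e\sim\Pi,\qquad \xi_{e,1},\dots,\xi_{e,n}\mid\mu_e\ \overset{\text{iid}}{\sim}\ \mu_e,
\qquad\text{and observe}\quad x_{e,i}=A_e\xi_{e,i}+b_e .
\end{equation}
The invertible matrices $A_e$ and the shifts $b_e$ are arbitrary. They may even be chosen after all the latents are drawn, because they have no effect on the matrices $H_e$. These matrices are i.i.d., and their law depends only on $\Pi$. We call $\Pi$ \emph{Gaussian} if $\Pi$-almost every $\mu$ is a nonsingular Gaussian distribution.

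\paragraph{Connection to Kolmogorov's problem.}
The classical setting is the case in which $\Pi$ is a point mass, so that all domains share one latent distribution. A general $\Pi$ makes the question harder, since departures from normality in different domains might average out. We use this extra generality in Section~\ref{sec:triangles}.

\section{Theoretical Analysis}

We state the threshold first and then give two consequences. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The Exact Batch Size}

\begin{theorem}[Threshold for characterizing normality]
\label{thm:main}
Let $d\geq1$, and let $H$ be computed from one domain of model~\eqref{eq:model}.
\begin{enumerate}
\item If $n\leq d+1$, then $H\sim\calU_{n,d}$ whenever $\Pi$-almost every $\mu$ has a density.
\item If $n\geq d+2$, then $H\sim\calU_{n,d}$ if and only if $\Pi$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
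The content is the ``only if'' in item 2. We first show that $\mu$ has a density $f$, and that the resulting formula for the density of the dependency holds pointwise. This lets us evaluate it on special configurations.

For $d\ge2$ we use configurations in which four of the points form a trapezoid. If $\varepsilon$ is the ratio of its parallel sides, we obtain
\[
\int\!\!\int_0^\infty G(\varepsilon u)\,\widetilde G(u)\,u^d\,du\,dm\ \propto\ (1+\varepsilon^2)^{-(d+1)/2}.
\]
Here $G$ and $\widetilde G$ are the autocorrelations of $f$ along two parallel lines, and $m$ is a positive measure on such pairs. Both functions are nonnegative, and so are their Fourier transforms. This makes a product of their normalized Mellin transforms an entire function of very slow growth, hence a constant. It follows that $f$ is Gaussian along almost every line.

For $d=1$ there is no fourth point. We show instead that $f$ extends to an entire function, and that the product of its values at the vertices of an equilateral triangle centered at $0\in\C$ is a polynomial. So $f$ is a polynomial times a Gaussian. The order of a pole of the reference density then forces the polynomial to be constant.
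\end{proof}

\begin{remark}
The linear span of the centered coordinates of a Gaussian sample is uniformly distributed, which is why such a sample is affinely equivalent in law to a random projection of a regular simplex \citep{baryshnikov1994}. Theorem~\ref{thm:main} shows that no other i.i.d.\ sample of at least $d+2$ points has this property.
\end{remark}

\subsection{The Environment Complexity of Testing Normality}

Since $\calU_{n,d}$ has no unknown parameters, any consistent goodness-of-fit test can be applied to the pooled matrices. We use a kernel mean embedding \citep{gretton2012}. Let $\phi$ be the feature map of the kernel $\exp(-\|H-H'\|_F^2)$, and let $\phi_0$ be the mean of $\phi$ under $\calU_{d+2,d}$. Given $E$ domains and $\delta\in(0,1)$, set
\[
\widehat\Delta=\Big\|\frac1E\sum_{e=1}^E\phi(H_e)-\phi_0\Big\|,\qquad
\Delta(\Pi)=\|\E\phi(H)-\phi_0\|,\qquad
\rho_E=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt E}.
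\]

\begin{corollary}[A consistent test with $d+2$ points per domain]
\label{cor:test}
Let $n=d+2$, and reject normality when $\widehat\Delta>\rho_E$. For every choice of the maps $(A_e,b_e)$:
\begin{enumerate}
\item If $\Pi$ is Gaussian, the test rejects with probability at most $\delta$.
\item Otherwise $\Delta(\Pi)>0$, and the test rejects with probability at least $1-\delta$ as soon as $2\rho_E<\Delta(\Pi)$.
\end{enumerate}
\end{corollary}

With $d+1$ points per domain, no test that is invariant under the maps $(A_e,b_e)$ can distinguish any two latent densities. The batch size in Corollary~\ref{cor:test} is therefore optimal among invariant tests.

\begin{remark}
We do not bound $\Delta(\Pi)$ below in terms of a distance to the Gaussian family. Example~\ref{ex:kurtosis} shows that a bound linear in that distance is impossible.
\end{remark}

\subsection{Applying the Threshold to Random Triangles}
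\label{sec:triangles}

If the domains differ only by rigid motions and a change of scale, the dependence on $d$ disappears. The \emph{shape} of a labeled triangle is its triple of side lengths, up to a common positive factor.

\begin{corollary}[Three points under similarity transformations]
\label{cor:triangle}
Let $\mu$ be any distribution on $\R^d$. Suppose that the shape of a triangle with i.i.d.\ vertices from $\mu$ has the same law as it does under some nonsingular Gaussian on $\R^d$. Then $\mu$ is Gaussian.
\end{corollary}

The proof projects the triangle onto a random direction and treats each direction as a domain. Different directions have different latent distributions, so it needs Theorem~\ref{thm:main} for a $\Pi$ that is not a point mass.

\section{Related Work}

Recovering the type of a distribution from many small samples was studied by \citet{petrov1956}, \citet{zinger1956} and \citet{prokhorov1965}, and later by \citet{small1983}. The closest earlier results are the univariate characterization of normality for $n\geq6$ \citep{zinger1956,zinger1964} and Klebanov's multivariate version, whose sample size is a multiple of $d$; see \citet[Chapter 13]{kagan1973}. When the center is known, three independent coordinates with a uniform direction characterize normality \citep{kotlarski1966,letac1981}. Our account of the older literature is from memory and has not been checked against the originals. It may also contain univariate results for $n<6$ under additional regularity. None of these characterizations is used below. We know of no earlier result that reaches $d+2$ points in general dimension, or that does so with a latent distribution varying between groups.

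Most affine invariant tests of multivariate normality are built from the matrix $H$, and their consistency is proved as the size of a single sample grows \citep{henze2002}. Here the sample size stays at its minimum and only the number of domains grows. The laws of random shapes were developed by \citet{kendall1984}; Corollary~\ref{cor:triangle} is an inverse result in that setting. From \citet{rosenfeld2022} we take the scheme of whitening each domain separately and pooling, together with a model in which the latent distribution is domain-specific. They study prediction under distribution shift and do not consider testing the latent distribution.

Our analytic lemmas are relatives of Beurling's uncertainty principle \citep{hormander1991}. The idea of studying the correlation of a function with its dilates through Mellin transforms comes from the treatment of that principle by \citet{hedenmalm2012}. The continuation of the normalized Mellin transform is the local functional equation of \citet{tate1950}. Bounding a transform of a positive measure by its values on the real axis is the familiar ridge property \citep{lukacs1970}.

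\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Notation and Standard Facts}

The letters $c$ and $C$ denote positive finite constants that may change from line to line. The Fourier transform on $\R$ is unitary, so that $\gamma(u)=e^{-u^2/2}$ is its own transform. The Mellin transform is $\calM G(s)=\int_0^\infty G(u)u^{s-1}du$, and we write
\[
\Lambda(s)=\calM\gamma(s)=2^{s/2-1}\Gamma(s/2).
\]
Besides the Phragm\'en--Lindel\"of principle, Hadamard factorization and the Paley--Wiener theorem for a strip, we use the following classical facts.

\begin{enumerate}
\item[(F1)] If a finite Borel measure $\mu$ on $\R^d$ satisfies $\liminf_{\delta\to0}\delta^{-d}\mu(\{y:\|y-x\|\le\delta\})<\infty$ for $\mu$-almost every $x$, then $\mu$ has a density \citep[Theorem 2.12]{mattila1995}.
\item[(F2)] (Cram\'er.) If a sum of two independent random variables is normal, then each is normal or constant \citep[Chapter 8]{lukacs1970}.
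\item[(F3)] Let $\nu$ be a finite positive measure on $\R$. If $w\mapsto\int e^{iwp}\nu(dp)$ extends holomorphically to the strip $|\Im w|<a$, then the integral converges absolutely in that strip and equals the extension \citep[Chapter 7]{lukacs1970}.
\item[(F4)] Let $g\not\equiv0$ be holomorphic with $|g|\le1$ on $\Re w>0$, and put $\alpha=\inf_w(-\log|g(w)|)/\Re w$. Then $-\log|g(r)|/r\to\alpha$ as $r\to\infty$ outside a set $J\subset[1,\infty)$ with $\int_Jdr/r<\infty$ \citep{ahlfors1949}.
\item[(F5)] Let $f\not\equiv0$ be entire with $\log|f(z)|\le C(1+|z|^3)$. Then its indicator $h(\theta)=\limsup_{r\to\infty}r^{-3}\log|f(re^{i\theta})|$ satisfies $h(\theta)+h(\theta+\pi/3)\geq0$ \citep[Chapter I]{levin1980}.
\item[(F6)] If $\Psi$ is entire, $\log|\Psi(w)|\le o(|w|)$, and $\Psi$ is polynomially bounded on $\R$, then $\Psi$ is a polynomial \citep[Chapter 6]{boas1954}.
\end{enumerate}
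Facts (F3)--(F6) are needed only for $d=1$.

\subsection{Proof of Theorem~\ref{thm:main}: Reduction to a Pointwise Identity}

If $n\le d+1$ and $\mu$ has a density, the batch is almost surely affinely independent, so $H=I-\one\one^T/n$. This proves item 1. The ``if'' part of item 2 was shown in Section~\ref{sec:statistic}. For the ``only if'' part we may pass to a sub-batch. So from now on $n=d+2$ and $H\sim\calU_{d+2,d}$.

Name the latent points $X,X',Z_1,\dots,Z_d$. Any $d+1$ of them are almost surely affinely independent, because this event is determined by $H$. Consequently almost every $\mu$ gives mass zero to every affine hyperplane. Define
\[
B(x)=[\,Z_1-x,\ \dots,\ Z_d-x\,]\in\R^{d\times d},\qquad T=B(X)^{-1}(X'-X),
\]
and write $\tau(t)=\sum_jt_j$ for $t\in\R^d$. The dependencies of the batch are spanned by $\lambda(T)$, where $\lambda(t)=(1-\tau(t),-1,t)$. The map $\lambda(\cdot)$ is an affine parametrization of an affine hyperplane in the $(d+1)$-dimensional space $\one^\perp$. A uniformly random line meets such a hyperplane at a point with density proportional to $\|\lambda\|^{-(d+1)}$. Hence $T$ has density
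\[
q(t)=c_d\big(1+(1-\tau(t))^2+\|t\|^2\big)^{-(d+1)/2}.
\]

\begin{lemma}
\label{lem:pointwise}
Almost every $\mu$ has a density $f=f_\mu$. Moreover, for \emph{every} $t$ with $\tau(t)<1$,
\begin{equation}
\label{eq:pointwise}
\E\int_{\R^d} f(x)\,f(x+B(x)t)\,|\det B(x)|\,dx=q(t),
\end{equation}
where the expectation is over $\mu$ and $Z_1,\dots,Z_d$.
\end{lemma}

\begin{proof}
Since $q$ is bounded, Fatou's lemma shows that almost every $\mu$ satisfies
\[
\liminf_{\delta\to0}\delta^{-d}\,\Prob(\|T\|\le\delta\mid\mu)<\infty .
\]
Fix such a $\mu$ that charges no hyperplane, and fix $x_0\in\R^d$. The matrix $B(x_0)$ is almost surely invertible. So there are a ball $U$ around $x_0$ and a constant $K$ such that, with positive probability over the $Z_j$, we have $\|B(x)^{-1}\|\le K$ for all $x\in U$. Therefore
\[
\Prob(\|T\|\le K\delta\mid\mu)\ \ge\ c\int_U\mu(\{y:\|y-x\|\le\delta\})\,\mu(dx).
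\]
By Fatou's lemma again, the hypothesis of (F1) holds $\mu$-almost everywhere in $U$. Countably many such balls cover $\R^d$, so $\mu$ has a density. Lebesgue differentiation provides a version that is jointly measurable in $(\mu,x)$.

Conditioning on $\mu$, $X$ and the $Z_j$ shows that the left side of \eqref{eq:pointwise} is a density of $T$. Thus \eqref{eq:pointwise} holds for almost every $t$, and it remains to prove that its left side is continuous on $\{\tau<1\}$.

Put $L_tx=x+B(x)t=(1-\tau)x+\sum_jt_jZ_j$, where $\tau=\tau(t)$. The function $\det B(x)$ is affine in $x$ and vanishes at each $Z_j$. Hence $\det B(L_tx)=(1-\tau)\det B(x)$. With $g=f\,|\det B|^{1/2}$, the left side of \eqref{eq:pointwise} equals
\[
(1-\tau)^{-1/2}\ \E\int g(x)\,g(L_tx)\,dx .
\]
Choose $t_k\to0$ at which \eqref{eq:pointwise} holds. Since $g\circ L_{t_k}\to g$ locally in measure, Fatou's lemma gives $\E\|g\|_2^2\le q(0)<\infty$. When $g\in L^2$, the inner integral is continuous in $t$ and is at most $(1-\tau)^{-d/2}\|g\|_2^2$. Dominated convergence finishes the proof.
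\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for $d\geq2$}

\paragraph{Step 1: trapezoids.}
Take $t=(\varepsilon,-\varepsilon,0,\dots,0)$ in Lemma~\ref{lem:pointwise}. For every $\varepsilon\in\R$ this gives
\begin{equation}
\label{eq:trapezoid}
\E\int f(x)\,f\big(x+\varepsilon(Z_1-Z_2)\big)\,|\det B(x)|\,dx=c\,(1+\varepsilon^2)^{-(d+1)/2}.
\end{equation}
For a unit vector $\omega$ and $y\in\omega^\perp$, define the slice of $f$ and its autocorrelation by
\[
f_{\omega,y}(v)=f(y+v\omega),\qquad G_{\omega,y}(u)=\int_\R f_{\omega,y}(v)f_{\omega,y}(v+u)\,dv .
\]
Write $Z_1-Z_2=u\omega$ with $u>0$, which contributes the factor $u^{d-1}du\,d\omega$. Write also $x=y+v\omega$ and $Z_2=\tilde y+\tilde v\omega$ with $y,\tilde y\in\omega^\perp$. The quantity $|\det B(x)|$ is $d!$ times the volume of the simplex with vertices $x,Z_1,\dots,Z_d$. Computing that volume from the vertex $Z_2$ gives
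\[
|\det B(x)|=uV,\qquad V=\big|\det[\,\omega,\ y-\tilde y,\ Z_3-\tilde y,\ \dots,\ Z_d-\tilde y\,]\big| .
\]
The factor $V$ does not depend on $u$, $v$ or $\tilde v$. It is symmetric in $y$ and $\tilde y$, and it is positive almost everywhere. On tuples $(\mu,\omega,y,\tilde y,z_3,\dots,z_d)$, consider the $\sigma$-finite measure
\[
dm=V\ \Pi(d\mu)\,d\omega\,dy\,d\tilde y\,\mu(dz_3)\cdots\mu(dz_d).
\]
For $d=2$ the variables $z_j$ are absent. Integrating over $v$ and $\tilde v$ by Tonelli's theorem turns \eqref{eq:trapezoid} into
\begin{equation}
\label{eq:lines}
\int\!\!\int_0^\infty G_{\omega,y}(\varepsilon u)\,G_{\omega,\tilde y}(u)\,u^d\,du\,dm=c\,(1+\varepsilon^2)^{-(d+1)/2}.
\end{equation}

\paragraph{Step 2: almost every nonzero slice is Gaussian.}
Discard the tuples for which either slice vanishes almost everywhere. This changes neither \eqref{eq:lines} nor the symmetry of $m$ under $y\leftrightarrow\tilde y$. By Fubini's theorem, both slices lie in $L^1$ for almost every tuple. Setting $\varepsilon=0$ in \eqref{eq:lines} shows that $G_{\omega,y}(0)=\|f_{\omega,y}\|_2^2$ is finite $m$-almost everywhere. By symmetry the same holds for $\tilde y$.

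The autocorrelation of a nonzero, nonnegative function in $L^1\cap L^2$ is nonzero, even, continuous, nonnegative and integrable. Its Fourier transform is also nonnegative and integrable. So Lemma~\ref{lem:rigidity} applies to \eqref{eq:lines}, and $G_{\omega,y}$ is a multiple of a centered Gaussian density $m$-almost everywhere. By (F2), the slice $f_{\omega,y}$ is then a multiple of a Gaussian density.

Since $V>0$ almost everywhere, we conclude the following for almost every $\mu$. For almost every $(\omega,y)$, the slice $f_{\omega,y}$ agrees almost everywhere either with zero or with the exponential of a quadratic polynomial. Fix such a $\mu$.

\paragraph{Step 3: from lines to $\R^d$.}
By polar coordinates, for almost every pair $(x,x')$ the values $f(x)$ and $f(x')$ are both zero or both positive. So $\{f>0\}$ is null or conull, and it must be conull. Thus $\ell=\log f$ is finite almost everywhere, and it is quadratic along almost every line.

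Choose a basis of $d$ directions, in each of which $\ell$ is quadratic along almost every line. Pick three interpolation nodes on each coordinate axis. By Fubini's theorem, for almost every choice of nodes and almost every $x$, we may apply Lagrange interpolation in one coordinate after another. This expresses $\ell(x)$ as the polynomial interpolant of $\ell$ on the resulting grid of $3^d$ points. Fixing one good choice of nodes, we see that $\ell$ agrees almost everywhere with a polynomial. That polynomial has degree at most two in almost every direction, so its total degree is at most two. Since $e^\ell$ is integrable, its quadratic part is negative definite. Hence $\mu$ is a nonsingular Gaussian. \qed

\subsection{Proof of Theorem~\ref{thm:main} for $d=1$}

\paragraph{Step 1: the density is entire.}
Put $s=1-t$ in Lemma~\ref{lem:pointwise}, and write $a=Z_1$ and $b=x-a$. For every $s>0$,
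\[
\E\int\mu(da)\int_\R f(a+b)f(a+sb)\,|b|\,db=\frac{c}{1-s+s^2}.
\]
Let $k_{a,\pm}(v)=e^vf(a\pm e^v)$. Substituting $s=e^w$ and multiplying by $s$ gives
\[
\E\int\mu(da)\sum_\pm\int_\R k_{a,\pm}(v)\,k_{a,\pm}(v+w)\,dv=\frac{c}{2\cosh w-1}.
\]
Taking $w=0$ shows that $k_{a,\pm}\in L^2$ almost surely. By Plancherel's theorem, the inner integral equals $\int|\hat k_{a,\pm}(p)|^2e^{iwp}dp$. The right side is holomorphic for $|\Im w|<\pi/3$. So (F3) gives, for $|\theta|<\pi/6$,
\[
\E\, I_\mu(\theta)=\frac{c}{2\cos2\theta-1},\qquad\text{where}\quad
I_\mu(\theta)=\int\mu(da)\sum_\pm\int|\hat k_{a,\pm}(p)|^2e^{-2\theta p}\,dp .
\]
The function $I_\mu$ is even and convex, and $\E I_\mu$ has simple poles at $\pm\pi/6$. By the theorems of Tonelli and Fatou, for almost every $\mu$ the function $I_\mu$ is finite on $(-\pi/6,\pi/6)$ and satisfies
\begin{equation}
\label{eq:pole}
\int_{-\pi/6}^{\pi/6}\Big(\frac\pi6-|\theta|\Big)I_\mu(\theta)\,d\theta<\infty,
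\qquad
\liminf_{\theta\uparrow\pi/6}\Big(\frac\pi6-\theta\Big)I_\mu(\theta)<\infty .
\end{equation}
Fix such a $\mu$. Constants may now depend on it.

By the Paley--Wiener theorem, for $\mu$-almost every $a$ the functions $k_{a,\pm}$ extend holomorphically to $|\Im v|<\pi/6$, with
\[
\int|k_{a,\pm}(v+i\theta)|^2dv=\int|\hat k_{a,\pm}(p)|^2e^{-2\theta p}dp.
\]
For such $a$, the restrictions of $f$ to the two sides of $a$ extend holomorphically to the sectors $a\pm\{|\arg z|<\pi/6\}$. Using two different values of $a$, we see that $f$ has a version that is real analytic on $\R$. Its zeros are isolated, so $\mu$ charges every interval and admissible values of $a$ are dense. As $a\to-\infty$ the sectors $a+\{|\arg z|<\pi/6\}$ increase to $\C$. Hence $f$ is entire, and
\begin{equation}
\label{eq:I}
I_\mu(\theta)=\int_\R\int_\R f(a)\,|f(a+be^{i\theta})|^2\,|b|\,db\,da .
\end{equation}
This expression is unchanged when $\mu$ is replaced by an invertible affine image. In particular, every estimate below also applies to the reflected density $f(-z)$.

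\paragraph{Step 2: the tails control the growth.}
Let $F$ be the distribution function of $\mu$. Insert \eqref{eq:I} into the first bound of \eqref{eq:pole}, keep only $b>0$, and read $(b,\theta)$ as polar coordinates around $a$. With $dA$ denoting area, we obtain
\[
\int_\C|f(\zeta)|^2W(\zeta)\,dA(\zeta)<\infty,\qquad
W(\zeta)=\int\Big(\frac\pi6-|\arg(\zeta-a)|\Big)_+\mu(da).
\]
Let $z=x+iy$, $0<\kappa\le1$ and $|\zeta-z|\le\kappa/3$. If $a\le x-\sqrt3|y|-\kappa$, then $\Re\zeta-a\ge\sqrt3|\Im\zeta|+\kappa/3$. This implies $\pi/6-|\arg(\zeta-a)|\ge c\kappa/(1+|z|)$. The mean value inequality for $|f|^2$ on the disc $|\zeta-z|\le\kappa/3$ now gives
\begin{equation}
\label{eq:growth}
|f(z)|^2\,F\big(x-\sqrt3|y|-\kappa\big)\le C\kappa^{-3}(1+|z|).
\end{equation}

\paragraph{Step 3: the growth is subcubic.}
In the sector $|\arg z|\le\pi/6$, inequality \eqref{eq:growth} with $\kappa=1$ gives $|f(z)|^2\le C(1+|z|)$. So (F4) applies to a constant multiple of $f(w^{1/3})/(1+w)$. It provides $\alpha_+\in[0,\infty)$ such that the indicator of $f$ satisfies $h(0)\le-\alpha_+$, and such that $r^{-3}\log f(r)\to-\alpha_+$ outside a set of finite logarithmic length. For each $\eta>0$ and all large $r$, the part of $[r,(1+\eta)r]$ outside that set has measure at least one. Integrating $f$ over this part, and then repeating the argument for the reflected density with its constant $\alpha_-$, we get
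\[
1-F(r)\ge e^{-(\alpha_++o(1))r^3},\qquad F(-r)\ge e^{-(\alpha_-+o(1))r^3}\qquad(r\to\infty).
\]
With \eqref{eq:growth}, this shows that $\log|f(z)|\le C(1+|z|^3)$ on all of $\C$.

At $z=re^{i\pi/3}$ we have $x-\sqrt3|y|=-r$. So \eqref{eq:growth} gives $h(\pi/3)\le\alpha_-/2$, and (F5) yields $\alpha_+\le\alpha_-/2$. By reflection, $\alpha_-\le\alpha_+/2$. Hence $\alpha_+=\alpha_-=0$. Using \eqref{eq:growth} once more, we conclude that
\begin{equation}
\label{eq:subcubic}
\log|f(z)|\le o(|z|^3),\qquad F(-r)\ge e^{-o(r^3)} .
\end{equation}

\paragraph{Step 4: equilateral triangles.}
The entire function
\[
\Phi(z)=f(-z)\,f(e^{i\pi/3}z)\,f(e^{-i\pi/3}z)
\]
is invariant under $z\mapsto e^{2\pi i/3}z$. So $\Phi(z)=\Psi(z^3)$ for an entire function $\Psi$, and $\log|\Psi(w)|\le o(|w|)$ by \eqref{eq:subcubic}. We claim that $\Psi$ is polynomially bounded on $\R$.

Let $r$ be large, and set $N=\lceil3r^3\rceil$ and $\kappa=N^{-2}$. The function $F$ is entire, being a primitive of $f$. By \eqref{eq:subcubic}, $|F|\le e^{r^3}$ on the disc $|z+r|\le4$. Let $P_N$ be the Taylor polynomial of $F$ of degree $N$ at $-r$. On $|z+r|\le2$, Cauchy's estimates and \eqref{eq:subcubic} give
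\[
|F-P_N|\le e^{r^3}2^{-N}\le e^{-r^3}\le F(-r-\kappa).
\]
Since $F$ is increasing on $\R$, it follows that $|P_N|\le2F(-r-\kappa)$ on the unit interval $[-r-1-\kappa,\,-r-\kappa]$. By the extremal property of Chebyshev polynomials, extending this interval up to $-r$ increases the bound by a factor of at most $\cosh(N\operatorname{arccosh}(1+2\kappa))\le\cosh2<4$. Markov's inequality for the derivative of a polynomial then gives
\[
f(-r)=P_N'(-r)\le16N^2F(-r-\kappa).
\]
Combining this with \eqref{eq:growth} at $z=re^{i\pi/3}$, we find
\[
0\le\Phi(r)=f(-r)\,|f(re^{i\pi/3})|^2\le CN^8(1+r).
\]
The reflected density gives the same bound for $\Phi(-r)$, which proves the claim.

By (F6), $\Psi$ is a polynomial. It is nonzero, so $f$ has finitely many zeros. Hadamard factorization and \eqref{eq:subcubic} show that $f$ is a polynomial times the exponential of a polynomial of degree at most two. Since $f$ is nonnegative and integrable on $\R$, after an affine change of variable we have $f(z)=P(z)e^{-z^2/2}$, with $P$ a polynomial that is nonnegative on $\R$.

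\paragraph{Step 5: the polynomial is constant.}
Put $\eta=(2\cos2\theta-1)/3$, which is comparable to $\pi/6-\theta$ as $\theta\uparrow\pi/6$. Completing the square in \eqref{eq:I} gives
\[
I_\mu(\theta)=\iint P(a)\,|P(a+be^{i\theta})|^2\exp\!\Big(-\tfrac32\big(a+\tfrac23b\cos\theta\big)^2-\eta b^2\Big)\,|b|\,db\,da .
\]
Restrict the integral to the region where $\eta^{-1/2}\le b\le2\eta^{-1/2}$ and $|a+\frac23b\cos\theta|\le1$. For small $\eta$, both $|a|$ and $|a+be^{i\theta}|$ are at least $cb$ on this region, and the exponential is bounded below. Therefore
\[
I_\mu(\theta)\ge c\,\eta^{-1-\frac32\deg P}.
\]
The second bound in \eqref{eq:pole} forces $\deg P=0$. So $\mu$ is Gaussian. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

The vectors $\phi(H_e)$ are i.i.d.\ and have norm one. Let $D$ be the distance between their average and their mean. Then $\E D\le E^{-1/2}$, and changing one domain changes $D$ by at most $2/E$. By McDiarmid's inequality, $|\widehat\Delta-\Delta(\Pi)|\le D\le\rho_E$ with probability at least $1-\delta$. The mean embedding of a Gaussian kernel is injective on probability measures \citep{gretton2012}. So by Theorem~\ref{thm:main}, $\Delta(\Pi)=0$ exactly when $\Pi$ is Gaussian. Both claims follow. \qed

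\subsection{Proof of Corollary~\ref{cor:triangle}}

Let $X_1,X_2,X_3$ be i.i.d.\ from $\mu$, and let $\omega$ be an independent uniformly random unit vector. Compute $H$ from the three scalars $\omega^TX_i$. Two triangles of the same shape differ by a similarity of $\R^d$, and the law of $\omega$ is orthogonally invariant. So the conditional law of $H$ given the triangle depends only on its shape. The law of $H$ is therefore the same as under a nonsingular Gaussian, namely $\calU_{3,1}$.

Given $\omega$, the three scalars are i.i.d.\ from the projection $\mu_\omega$ of $\mu$. Apply Theorem~\ref{thm:main} in dimension one, with $\Pi$ the law of $\mu_\omega$. It shows that $\mu_\omega$ is normal for almost every $\omega$. A weak limit of normal distributions is normal or a point mass, so every one-dimensional projection of $\mu$ is of this form. Hence $\mu$ is Gaussian. \qed

\section{Technical Lemmas}

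For $z=\sigma+iy$, write $\psi(z)=\min\{|y|,\ y^2/|\sigma|\}$, with $\psi(iy)=|y|$. This function is positively homogeneous of degree one.

\begin{lemma}
\label{lem:liouville}
Let $R$ be entire and positive on $\R$. Suppose that for some $K>0$,
\[
\int_\R\frac{R(\sigma)}{1+\sigma^2}\,d\sigma<\infty
\qquad\text{and}\qquad
|R(z)|\le R(\Re z)\,e^{K\psi(z)}\quad\text{for all }z\in\C.
\]
Then $R$ is constant.
\end{lemma}

\begin{proof}
Let $Q(z)=z\int_0^1R(vz)\,dv$, which is a primitive of $R$. The integrability hypothesis and the continuity of $R$ give $\int_0^1R(v\sigma)\,dv\le C(1+|\sigma|)$. So there is a constant $C_0$ with
\[
|Q(z)|\le C_0(1+|z|)^2e^{K\psi(z)} .
\]
Fix $\delta>0$, and consider the function $Q(z)e^{iK\delta z}/(z+i)^2$ on the sector $y\ge\delta|\sigma|$. It grows at most exponentially, and the opening of the sector is less than $\pi$. On the boundary rays we have $\psi(z)\le\delta y$, so its modulus there is at most $2C_0$. By the Phragm\'en--Lindel\"of principle, the same bound holds throughout the sector.

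This bound does not depend on $\delta$. Letting $\delta\to0$ gives $|Q(z)|\le2C_0|z+i|^2$ in the upper half-plane. The lower half-plane follows by conjugation. Hence $Q$ is a polynomial of degree at most two, and $R$ is affine. An affine function that is positive on $\R$ is constant.
\end{proof}

Let $\calG$ be the class of nonzero, even, continuous functions $G$ on $\R$ such that $G$ and $\hat G$ are both nonnegative and integrable. Both functions are then bounded.

\begin{lemma}
\label{lem:mellin}
Let $G\in\calG$, and suppose that $G$ and $\hat G$ have finite moments of all orders. Then the formulas
\[
r_G(s)=\frac{\calM G(s)}{\Lambda(s)}\quad(\Re s>0),\qquad
r_G(s)=\frac{\calM\hat G(1-s)}{\Lambda(1-s)}\quad(\Re s<1)
\]
define one entire function, which is positive on $\R$. For all real $\sigma$ and $y$ it satisfies
\begin{align}
|r_G(\sigma+iy)|&\le r_G(\sigma)\exp\Big(C\min\Big\{|y|,\ \frac{y^2}{1+|\sigma|}\Big\}\Big),\label{eq:ridge}\\
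r_G(\sigma)&\ge\exp\big(-C_G(1+|\sigma|)\log(2+|\sigma|)\big).\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Each formula is holomorphic on its half-plane and positive at real points. For $b>0$, Parseval's identity gives
\[
\int_0^\infty G(u)\gamma(bu)\,du=\frac1b\int_0^\infty\hat G(p)\gamma(p/b)\,dp .
\]
Multiply by $b^{-s}$, where $0<\Re s<1$, and integrate over $b>0$. All integrals converge absolutely, and we obtain $\calM G(s)\Lambda(1-s)=\calM\hat G(1-s)\Lambda(s)$. So the two formulas agree on their common strip.

Since $r_G(s)=r_{\hat G}(1-s)$, it suffices to prove both inequalities for $\sigma\ge1/2$. As $G\ge0$, we have $|\calM G(\sigma+iy)|\le\calM G(\sigma)$. The product formula for the Gamma function gives
\[
2\log\frac{\Lambda(\sigma)}{|\Lambda(\sigma+iy)|}
=\sum_{j\ge0}\log\Big(1+\frac{y^2}{(\sigma+2j)^2}\Big)
\le\log\Big(1+\frac{y^2}{\sigma^2}\Big)+\int_0^\infty\log\Big(1+\frac{y^2}{(\sigma+2v)^2}\Big)dv .
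\]
The right side is at most $y^2/\sigma^2+y^2/(2\sigma)$. It is also at most $2|y|/\sigma+\pi|y|/2$. This proves \eqref{eq:ridge}.

Finally, $G$ has positive mass on some compact subinterval of $(0,\infty)$, so $\calM G(\sigma)\ge ce^{-C\sigma}$. Stirling's formula for $\Lambda(\sigma)$ then gives \eqref{eq:lower}.
\end{proof}

\begin{lemma}
\label{lem:rigidity}
Let $d\ge1$. Let $(G,\widetilde G)$ be a measurable family of pairs in $\calG$, indexed by a $\sigma$-finite measure space with measure $m$. Suppose that an $m$-preserving involution exchanges $G$ and $\widetilde G$, and that
\begin{equation}
\label{eq:hyp}
\int\!\!\int_0^\infty G(\varepsilon u)\,\widetilde G(u)\,u^d\,du\,dm=c\,(1+\varepsilon^2)^{-(d+1)/2}\qquad\text{for all }\varepsilon\in\R.
\end{equation}
Then for $m$-almost every index there are $A,b>0$ such that $G(u)=A\gamma(u/b)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the image of the positive measure $\widetilde G(u)u^d\,\hat G(p)\,du\,dp\,dm$, restricted to $u,p>0$, under the map $(u,p)\mapsto up$. By Fourier inversion, the left side of \eqref{eq:hyp} equals $\sqrt{2/\pi}\int\cos(\varepsilon w)\,\nu(dw)$. The case $\varepsilon=0$ shows that $\nu$ is finite, which justifies the change in the order of integration.

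The single pair $(\gamma,\gamma)$ also satisfies \eqref{eq:hyp}, with another constant. A finite measure on $(0,\infty)$ is determined by its cosine transform, so $\nu$ is a constant multiple of the measure built from that pair. Comparing their moments of order $\sigma\ge0$ gives
\begin{equation}
\label{eq:moments}
\int\calM\widetilde G(d+1+\sigma)\ \calM\hat G(1+\sigma)\,dm=C_1\,\Lambda(d+1+\sigma)\,\Lambda(1+\sigma),
\end{equation}
with $C_1$ independent of $\sigma$. Both factors in the integrand are positive. So for almost every index, $\widetilde G$ and $\hat G$ have finite moments of all orders. By the involution, the same holds for $G$ and for the Fourier transform of $\widetilde G$. Lemma~\ref{lem:mellin} therefore applies to both $G$ and $\widetilde G$.

Define the entire function
\[
R(s)=r_{\widetilde G}(d+1+s)\,r_G(-s),
\]
which is positive on $\R$. Equation \eqref{eq:moments} says that $\int R(\sigma)\,dm=C_1$ for $\sigma\ge0$. The involution replaces $R(s)$ by $R(-d-1-s)$, so the same identity holds for $\sigma\le-d-1$. By Tonelli's theorem, and because $R$ is continuous on $[-d-1,0]$, we have $\int_\R R(\sigma)(1+\sigma^2)^{-1}d\sigma<\infty$ for almost every index. Applying \eqref{eq:ridge} to both factors gives $|R(z)|\le R(\Re z)e^{K\psi(z)}$, with $K$ depending only on $d$. By Lemma~\ref{lem:liouville}, $R$ is a positive constant for almost every index.

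For such an index, $r_G(-s)=R(0)/r_{\widetilde G}(d+1+s)$, so $r_G$ has no zeros. The lower bound \eqref{eq:lower} for $\widetilde G$ gives $\log r_G(\sigma)\le C(1+|\sigma|)\log(2+|\sigma|)$ on $\R$. By \eqref{eq:ridge}, $r_G$ therefore has order at most one. Hadamard factorization and positivity on $\R$ give $r_G(s)=Ab^s$ with $A,b>0$. Thus $\calM G(s)=Ab^s\Lambda(s)$, which is the Mellin transform of $A\gamma(u/b)$. The Mellin transform is injective and $G$ is even and continuous, so $G(u)=A\gamma(u/b)$.
\end{proof}

\end{document}
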